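\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\eps{\varepsilon}
\def\F{{\cal F}}
\def\E{{\mathrm E}}
\def\one{{\mathbf 1}}
\def\hub{{\mathsf{hub}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{12cm}#1\end{minipage}}\end{center}}

\title{Average-reward batch learning with only realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider batch reinforcement learning with a class of $N$ functions about
which we know only that it contains the optimal action-value function. For
discounted rewards, Xie and Jiang~\cite{XJ21} showed that polynomially many
samples suffice if the data distribution dominates every transition up to a
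factor $C$. Their argument needs the Bellman operator to be a contraction, so
it does not apply to the long-run average reward.

We settle the average-reward case with two algorithms. The first estimates the
optimal average reward to within $\eps$ from $O(CB\log N/\eps^2)$ samples, where
$B$ bounds the range of the functions. It needs no mixing assumption and
evaluates only $2N-1$ pairwise statistics. The second finds an $\eps$-optimal
policy from $\binom{C+\tau}{\tau}^{O(1)}\log N/\eps^2$ samples, where $\tau$ is
the mixing time.

We give examples showing that the first bound is optimal up to a constant
factor and the second up to the constant in the exponent. Thus, without
discounting, the optimal value is easy to learn, but a policy attaining it can
require a number of samples exponential in $\min\{C,\tau\}$.
\end{abstract}

\section{Introduction}

We study the following batch learning problem. We observe $n$ independent
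transitions of an unknown Markov decision process (MDP), each starting from a
state-action pair drawn from a distribution $\mu$. We also have a class $\F$ of
at most $N$ functions, one of which is the optimal action-value function. This
assumption is called {\em realizability}. We want to find the optimal long-run
average reward (the {\em gain}) and a policy which nearly attains it, with a
sample size that does not depend on the number of states. The problem arises,
for example, when held-out data are used to choose among the outputs of several
training algorithms, since such a list has no further structure.

Three parameters besides $N$ enter the bounds. The coverage coefficient $C$
measures how well $\mu$ dominates the transitions. The span $B$ bounds the range
of the functions in $\F$. The mixing time $\tau$ says how quickly every policy
forgets its initial state. Section~\ref{sec:def} has the definitions.

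Chen and Jiang~\cite{CJ19} asked whether realizability and exploratory data are
enough for learning from polynomially many samples. For discounted rewards the
answer is positive under the notion of coverage used here~\cite{XJ21}, and
negative under a weaker one~\cite{FKSX22}. For the average reward the question
has, to our knowledge, remained open. The existing guarantees assume more, such
as a linear MDP~\cite{GNOP24} or closure under the Bellman
operator~\cite{LR25}. In the tabular setting one reduces the average reward to a
discounted reward~\cite{JS21,ZC24}. That reduction is unavailable here, because
$\F$ need not contain any discounted value function.

We show that the answer is positive for the gain and negative for the policy,
and we give upper and lower bounds for both. At constant confidence the numbers
of samples needed for accuracy $\eps$ are of order
$$
\frac{CB\log N}{\eps^2}\quad\mbox{for the gain,}\qquad\qquad
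\binom{C+\tau}{\tau}^{\Theta(1)}\frac{\log N}{\eps^2}\quad\mbox{for a policy.}
$$
The second quantity is polynomial in each of $C$ and $\tau$ when the other is
fixed, and exponential when they grow together. So the mixing time cannot play
the role of the discount horizon, although it does in the tabular theory.

The paper is organized as follows. Section~\ref{sec:def} fixes the model and
Section~\ref{sec:prev} recalls earlier results. Section~\ref{sec:ours} presents
the two algorithms. The analysis of the second rests on a stability property of
the optimality equation, which we prove in Section~\ref{sec:mix}.
Section~\ref{sec:low} contains the lower bounds.

\subsection{Definitions and Notations}\label{sec:def}

The MDP has a finite (arbitrarily large) state space $S$ and a finite action
space $A$. We write $X=S\times A$. The rewards are $r:X\to[0,1]$ and the
transition probabilities are $P(s'|x)$. For $v:S\to{\mathbb R}$ let
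$Pv(x)=\sum_{s'}P(s'|x)v(s')$. For $f:X\to{\mathbb R}$ let
$V_f(s)=\max_a f(s,a)$, and let $\pi_f$ be a {\em greedy policy}, that is, a
deterministic policy choosing a maximizing action.

Policies are stationary and may be randomized. (A history-dependent policy could
ignore the sample and learn while it runs, at no cost in average reward.) The
gain $\rho^\pi$ of $\pi$ is $\lim_T\frac1T\sum_{t<T}\E\, r(s_t,a_t)$ from the
worst initial state.

The sample consists of independent triples $(x_i,r_i,s_i')$, $1\leq i\leq n$,
with $x_i\sim\mu$, $r_i=r(x_i)$, and $s'_i\sim P(\cdot|x_i)$. Our algorithms do
not know $\mu$. We use the following three conditions, in which $B,C,\tau$ are
positive integers.

\begin{itemize}
\item[(R)] {\em Realizability.} The class $\F$ has at most $N$ members, all
mapping $X$ to $[0,B]$. There are $Q^*\in\F$ and a number $\rho^*$ such that,
with $V^*=V_{Q^*}$,
\begin{equation}\label{bell}
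\rho^*+Q^*=r+PV^*.
\end{equation}
\item[(C)] {\em Coverage.} $P(s'|x)\leq C\mu(s',a')$ for all $x,s',a'$.
\item[(M)] {\em Mixing.} Under every deterministic policy, the distributions of
the state after $\tau$ steps from any two initial states are at total variation
distance at most $1/2$.
\end{itemize}

Summing \eqref{bell} along a trajectory of any policy, from any state, gives
\begin{equation}\label{gap}
\rho^*-\lim_T\frac1T\sum_{t<T}\E\, r(s_t,a_t)
=\lim_T\frac1T\sum_{t<T}\E\big[V^*(s_t)-Q^*(s_t,a_t)\big].
\end{equation}
Hence $\rho^*$ is the optimal gain, and $\rho^*\in[0,1]$. Condition (C) is known
as pushforward concentrability~\cite{Mun03,XJ21,FKSX22}. It implies that for
every $\psi:X\to[0,\infty)$ and every $x$,
\begin{equation}\label{cov}
\sum_{s'}P(s'|x)\max_a\psi(s',a)\leq C\,\E_\mu\psi.
\end{equation}

We write $\delta\in(0,1)$ for the failure probability and put
$$
L=\ln(6N/\delta),\qquad
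\Lambda=\binom{C+\tau}{\tau}=\prod_{k=1}^\tau\Big(1+\frac Ck\Big).
$$
Note that $\Lambda\geq\max\{2,C,\tau\}$. By Bernoulli's inequality, for every
positive integer $c$,
\begin{equation}\label{bern}
\binom{cC+\tau}{\tau}=\prod_{k=1}^\tau\Big(1+\frac {cC}k\Big)\leq\Lambda^c.
\end{equation}

\begin{rem}\label{span}
Under (M) we may assume $B\leq3\tau$. Let ${\rm sp}(v)=\max v-\min v$. Iterating
\eqref{bell} $\tau$ times under $\pi_{Q^*}$ gives
${\rm sp}(V^*)\leq\tau+{\rm sp}(V^*)/2$, so ${\rm sp}(Q^*)\leq2\tau+1$.
Equation \eqref{bell} is unaffected by adding a constant to $Q^*$. Thus we can
discard the candidates of span above $3\tau$ and shift the rest into $[0,3\tau]$.
\end{rem}

\subsection{Previous Results}\label{sec:prev}

The closest earlier results concern rewards discounted by a factor $\gamma<1$.
We restate them for comparison. Our proofs do not depend on them.

\begin{thm}[\cite{XJ21}]\label{xj}
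Suppose that $\mu(a|s)\geq1/C_A$, and that the initial distribution and all
$P(\cdot|x)$ are at most $C_S$ times the state marginal of $\mu$. Let
$C=C_SC_A$. If $\F$ contains the optimal discounted action-value function, then
$$\tilde O\left(\frac{C^2\ln(N/\delta)}{\eps^4(1-\gamma)^8}\right)$$
samples suffice to find, with probability $1-\delta$, a policy whose discounted
return is within $\eps/(1-\gamma)$ of the optimum.
\end{thm}

The coverage hypothesis of Theorem~\ref{xj} implies (C). Our lower bound
examples satisfy it with $C_A=2$ and $C_S=C/2$.

\begin{thm}[\cite{FKSX22}]
Suppose that $\mu$ is only required to dominate, up to a constant factor, the
distributions reachable from the initial distribution. Then, for $\gamma>1/2$,
the same task with a small constant $\eps$ needs $\Omega(|S|^{1/3})$ samples,
even if $N=2$.
\end{thm}

The algorithm behind Theorem~\ref{xj} compares candidates in pairs, in the manner
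of the Scheff\'e tournament~\cite{DL01}. Later tournaments for discounted policy
evaluation use the candidates themselves~\cite{LZA25} or their
differences~\cite{LSK26} as test functions. Jia et al.~\cite{JRSW24} showed that
the difficulty of finite-horizon policy evaluation is governed by an aggregated
MDP, in which the states that $\F$ cannot tell apart are merged. Our lower bound
for policies uses this point of view together with the planted subsets
of~\cite{FKSX22}. The new phenomenon is that aggregation, which preserves (C) and
the discount factor, can increase the mixing time exponentially.

For tabular average-reward MDPs with a generative model, the sample complexity of
finding an $\eps$-optimal policy is $\tilde\Theta(|X|\tau/\eps^2)$ in terms of the
mixing time~\cite{JS21,WBG24}, and $\tilde\Theta(|X|B/\eps^2)$ in terms of the
span~\cite{ZC24}.

\section{Our estimators}\label{sec:ours}

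\subsection{An estimate of the optimal gain}

The Bellman residual $r+PV_f-f$ is at most $\rho^*$ where $f-Q^*$ is largest, and
at least $\rho^*$ where $f-Q^*$ is smallest. This is the reason for the classical
bounds on the gain~\cite{Odo69}. We cannot estimate the residual at a single pair,
but under (C) the top $\Theta(1/C)$ fraction of the sample can stand in for the
maximum. We also bend the two functions slightly. The added squares account for
the variance, as in the total variance argument of~\cite{AMK13}, and make the
sample size linear in $B$. Let
$$
k=\Big\lfloor\frac n{36C}\Big\rfloor,\qquad \lambda=\sqrt{\frac L{Bk}},\qquad
\phi_\pm(y)=y\pm\lambda y^2 .
$$
For $f,g\in\F$ let $\Phi_{fg}=\phi_+(f)-\phi_-(g)$. Let $I_{fg}$ consist of the
$k$ indices $i$ with the largest values of $\Phi_{fg}(x_i)$, ties being broken by
index. Define the matrix
$$
G(f,g)=\frac1k\sum_{i\in I_{fg}}\Big(r_i+\phi_+\big(V_f(s_i'))-\phi_+(f(x_i)\big)\Big).
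$$
We will see that $(Q^*,Q^*)$ is an approximate saddle point of $G$, with value
$\rho^*$. To locate this value we use the saddle point reduction
of~\cite{BCF91,BV91} (see also~\cite{DHJ24}). Like the elimination procedure of
Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08}, it always confronts the two
surviving items which are farthest apart.

\algbox{{\bf Algorithm 1} - {\sc Saddle value estimate}.\\
Start with the list of triples $(f,f,G(f,f))$, $f\in\F$. While there are at least
two triples, remove a triple $(f,g,v)$ with the smallest value and another triple
$(f',g',v')$ with the largest value, and insert
$$\big(f',\,g,\,{\rm median}\{v,\,v',\,G(f',g)\}\big).$$
Output the value $\hat\rho$ of the last triple.}

\begin{thm}\label{gain}
Assume {\rm (R)} and {\rm (C)}. Let $0<\eps\leq1$ and $n\geq2400\,CBL/\eps^2$. Then,
with probability at least $1-\delta$, the output of Algorithm~1 satisfies
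$$|\hat\rho-\rho^*|\leq\eps.$$
The algorithm evaluates at most $2N-1$ entries of $G$. Given the numbers $f(x_i)$
and $V_f(s'_i)$, it runs in time $O(N(n+\log N))$.
\end{thm}

We first prove the maximum principle for samples.

\begin{lem}\label{maxp}
Assume {\rm (C)} and $L\leq k\leq n/(36C)$. Fix $\Phi:X\to{\mathbb R}$ with
${\rm sp}(\Phi)\leq R$, and let $I$ index the $k$ largest values of $\Phi(x_i)$.
With probability at least $1-4e^{-L}$,
$$\sum_{i\in I}\max_a\Phi(s'_i,a)\leq\sum_{i\in I}\Phi(x_i)+2RL.$$
\end{lem}

\begin{proof}
On $[0,1]$ we have $e^y\leq1+2y$ and $e^{-y}\leq1-y/2$. Hence a sum $\Sigma$ of
independent variables with values in $[0,b]$ satisfies each of
\begin{equation}\label{chern}
\Sigma\leq2\,\E\Sigma+bL,\qquad \Sigma\geq\tfrac12\E\Sigma-bL
\end{equation}
with probability at least $1-e^{-L}$. We use \eqref{chern} four times.

Choose a value $t$ of $\Phi$ with $\mu(\Phi>t)\leq4k/n\leq\mu(\Phi\geq t)$, and let
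$\psi=(\Phi-t)_+\in[0,R]$. By \eqref{chern}, at least $2k-L\geq k$ sample points
have $\Phi\geq t$, at most $8k+L\leq9k$ have $\psi>0$, and
$\sum_{i\leq n}\psi(x_i)\geq\frac n2\E_\mu\psi-RL$. Therefore
$$
\sum_{i\in I}\Phi(x_i)=kt+\sum_{i\in I}\psi(x_i)\geq kt+\frac19\sum_{i\leq n}\psi(x_i)
\geq kt+\frac n{18}\E_\mu\psi-RL.
$$
Now condition on $x_1,\dots,x_n$. This fixes $I$ and leaves the $s'_i$ independent.
By \eqref{cov} and \eqref{chern},
$$
\sum_{i\in I}\max_a\Phi(s_i',a)\leq kt+\sum_{i\in I}\max_a\psi(s'_i,a)
\leq kt+2kC\,\E_\mu\psi+RL.
$$
The lemma follows because $2kC\leq n/18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gain}]
The bound on $n$ gives $k\geq64BL/\eps^2$. Thus
$\zeta:=\sqrt{BL/k}=\lambda B=L/(\lambda k)$ is at most $\eps/8$. In particular
$\phi_+$ and $\phi_-$ are increasing on $[0,B]$. We claim that with probability at
least $1-\delta$,
\begin{equation}\label{saddle}
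G(Q^*,g)\geq\rho^*-\eps\quad\mbox{and}\quad G(f,Q^*)\leq\rho^*+\eps
\qquad\mbox{for all }f,g\in\F.
\end{equation}

Condition on $x_1,\dots,x_n$ and let $Y_i=V^*(s'_i)-Q^*(x_i)$. Then $|Y_i|\leq B$,
and $\E Y_i=\rho^*-r_i\in[-1,1]$ by \eqref{bell}. For a constant $c_i\in[-2,2]$ the
variable $z=\lambda c_iY_i/4$ satisfies $|z|\leq1/2$ and $z^2\leq\lambda^2Y_i^2/4$.
Since $e^{z-z^2}\leq1+z$ for $|z|\leq1/2$,
$$
\E\exp\Big(\frac\lambda4\big[c_i(Y_i-\E Y_i)-\lambda Y_i^2\big]\Big)
\leq e^{-\E z}(1+\E z)\leq1 .
$$
So for a fixed set $I$ of $k$ indices, with probability at least $1-e^{-L}$,
\begin{equation}\label{offset}
\frac1k\sum_{i\in I}\big[c_i(Y_i-\E Y_i)-\lambda Y_i^2\big]\leq\frac{4L}{\lambda k}=4\zeta.
\end{equation}
Expanding the square gives
\begin{equation}\label{expand}
\begin{split}
&r_i+\phi_\pm(V^*(s_i'))-\phi_\pm(Q^*(x_i))\\
&\qquad=\rho^*+\big(1\pm2\lambda Q^*(x_i)\big)(Y_i-\E Y_i)\pm\lambda Y_i^2
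\pm2\lambda Q^*(x_i)\,\E Y_i,
\end{split}
\end{equation}
and the last term is at most $2\zeta$ in absolute value.

Take the upper signs in \eqref{expand}, and apply \eqref{offset} with $I=I_{Q^*g}$
and $c_i=-1-2\lambda Q^*(x_i)$. We get $G(Q^*,g)\geq\rho^*-6\zeta$. Take the lower
signs, with $I=I_{fQ^*}$ and $c_i=1-2\lambda Q^*(x_i)$. We get
\begin{equation}\label{col}
\frac1k\sum_{i\in I_{fQ^*}}\Big(r_i+\phi_-(V^*(s_i'))-\phi_-(Q^*(x_i))\Big)\leq\rho^*+6\zeta.
\end{equation}
By considering the action $\pi_f(s)$ we see that
\begin{equation}\label{comp}
\phi_+(V_f(s))-\phi_-(V^*(s))\leq\max_a\Phi_{fQ^*}(s,a).
\end{equation}
Hence $G(f,Q^*)$ exceeds the left-hand side of \eqref{col} by at most
$$
\frac1k\sum_{i\in I_{fQ^*}}\Big(\max_a\Phi_{fQ^*}(s'_i,a)-\Phi_{fQ^*}(x_i)\Big)
\leq\frac{4BL}k=4\zeta^2\leq\zeta,
$$
where we used Lemma~\ref{maxp} with $R=2B$. The failure probabilities add up to at
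most $6Ne^{-L}=\delta$. This proves \eqref{saddle}.

We turn to the algorithm. Every triple $(f,g,v)$ in the list has the following
property: row $f$ of $G$ has an entry $\leq v$, and column $g$ has an entry $\geq v$.
This is clear initially. It holds for an inserted triple because the inserted value
lies between $\min\{v',G(f',g)\}$ and $\max\{v,G(f',g)\}$. In each step row $f$ and
column $g'$ leave the list, and all later values, including $\hat\rho$, lie in
$[v,v']$. It follows that every row has an entry $\leq\hat\rho$ and every column has
an entry $\geq\hat\rho$. Applying this to the row and the column of $Q^*$, and using
\eqref{saddle}, we obtain $|\hat\rho-\rho^*|\leq\eps$.

There are $|\F|-1$ steps. An entry of $G$ takes $O(n)$ time by linear-time
selection, and the list is kept in a balanced search tree.
\end{proof}

The same estimate evaluates a given policy. Therefore policies can be learned at the
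same rate if $\F$ realizes the value function of each of them.

\begin{cor}\label{allpol}
Assume {\rm (C)}, and let $\F$ consist of at most $N$ functions $X\to[0,B]$. Let $\Pi$
be a finite set of policies, and write $V^\pi_f(s)=\sum_a\pi(a|s)f(s,a)$. Suppose that
for each $\pi\in\Pi$ some $f\in\F$ satisfies $\rho^\pi+f=r+PV_f^\pi$. Then
$O(CB\ln(6N|\Pi|/\delta)/\eps^2)$ samples suffice to find, with probability
$1-\delta$, a policy whose gain is within $\eps$ of the best in $\Pi$.
\end{cor}

\begin{proof}
Run Algorithm~1 with $V_f^\pi$ in place of $V_f$. The proof used the form of $V_f$
only through $V_f\in[0,B]$ and \eqref{comp}. The latter now follows from Jensen's
inequality, as $\phi_+$ is convex and $\phi_-$ is concave. Estimate each $\rho^\pi$ to
within $\eps/2$ with failure probability $\delta/|\Pi|$, and output the policy with
the largest estimate.
\end{proof}

\subsection{An estimate of the optimal policy}

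Algorithm~1 finds $\rho^*$ without deciding which candidate is close to $Q^*$. To
obtain a policy from (R) alone, we check that the residual of a candidate has the same
average on every {\em slab} $\{x\,;\,f(x)-g(x)\in J\}$, where $J\subseteq{\mathbb R}$
is an interval, possibly unbounded. Let
$$e_f(i)=r_i+V_f(s'_i)-f(x_i),\qquad\bar e_f=\frac1n\sum_{i=1}^ne_f(i),$$
$$
{\cal E}(f,g)=\max_J\Big|\frac1n\sum_{i=1}^n\one\{f(x_i)-g(x_i)\in J\}\,
\big(e_f(i)-\bar e_f\big)\Big|.
$$
Each candidate is scored only on the tests in which it takes part, as in the modified
minimum distance estimate of~\cite{MS08} and in~\cite{XJ21}. The algorithm needs none
of the parameters $B,C,\tau,\delta$.

\algbox{{\bf Algorithm 2} - {\sc Minimum slab error policy}.\\
Choose $f\in\F$ with the smallest value of $\max_{g\in\F}{\cal E}(f,g)$, and output
its greedy policy $\hat\pi=\pi_f$.}

\begin{thm}\label{policy}
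There is an absolute constant $c_0$ such that, under {\rm (R)}, {\rm (C)}, and
{\rm (M)}, the output of Algorithm~2 satisfies
$$\rho^*-\rho^{\hat\pi}\leq\Lambda^{c_0}B\sqrt{L/n}$$
with probability at least $1-\delta$.
\end{thm}

The following deterministic lemma takes the place of the contraction property. We have
not tried to optimize its exponent.

\begin{lem}\label{stab}
Assume {\rm (C)} and {\rm (M)}. Let $\Delta:X\to{\mathbb R}$ and $u:S\to{\mathbb R}$
satisfy $\min_a\Delta(s,a)\leq u(s)\leq\max_a\Delta(s,a)$ for all $s$. Suppose that
there are $c\in{\mathbb R}$ and $\eta_0>0$ such that, for every interval $J$,
\begin{equation}\label{hyp}
\big|\E_\mu\big[\one\{\Delta\in J\}\,(Pu-\Delta+c)\big]\big|\leq\eta_0.
\end{equation}
Then for every $x\in X$,
$$\sum_sP(s|x)\Big(\max_a\Delta(s,a)-\min_a\Delta(s,a)\Big)\leq\Lambda^{1421}\eta_0.$$
\end{lem}

We postpone its proof to Section~\ref{sec:mix} and first deduce the theorem.

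\begin{proof}[Proof of Theorem~\ref{policy}]
Let $\E_n$ denote the sample mean. For fixed real functions $D$ and $Z$ of a sample
point, with $|Z|\leq1$, we have with probability at least $1-e^{-L}$
\begin{equation}\label{unif}
\sup_J\big|(\E_n-\E)[Z\,\one\{D\in J\}]\big|\leq10\sqrt{L/n}.
\end{equation}
Indeed, once the sample is sorted by $D$, a sum over an interval is a difference of two
prefix sums. Symmetrization and Doob's $L_2$ inequality therefore bound the expectation
of the supremum by $8/\sqrt n$. The bounded differences inequality adds $\sqrt{2L/n}$.

For every $g\in\F$ apply \eqref{unif} with $D=g-Q^*$ and with $Z$ equal to $1$,
$e_g/(2B)$, and $e_{Q^*}/(2B)$. All these bounds hold with probability at least
$1-\delta$. Put $\xi=20B\sqrt{L/n}$. Then for $h\in\{g,Q^*\}$, all $J$, and all
$|t|\leq2B$,
\begin{equation}\label{unif2}
\big|(\E_n-\E)[\one\{g-Q^*\in J\}(e_h-t)]\big|\leq2\xi .
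\end{equation}
We have $\E[e_{Q^*}|x]=\rho^*$, and so $|\bar e_{Q^*}-\rho^*|\leq\xi$. By \eqref{unif2},
${\cal E}(Q^*,g)\leq3\xi$ for all $g$. Hence the chosen function $f$ has
${\cal E}(f,Q^*)\leq3\xi$.

Let $\Delta=f-Q^*$ and $u=V_f-V^*$. Then $u(s)$ lies between $\min_a\Delta(s,a)$ and
$\max_a\Delta(s,a)$, and $\E[e_f|x]=\rho^*+Pu(x)-\Delta(x)$. By \eqref{unif2},
hypothesis \eqref{hyp} holds with $c=\rho^*-\bar e_f$ and $\eta_0=5\xi$. Finally,
$$
V^*(s)-Q^*(s,\pi_f(s))=\Delta(s,\pi_f(s))-u(s)\leq\max_a\Delta(s,a)-\min_a\Delta(s,a).
$$
By Lemma~\ref{stab}, every term with $t\geq1$ on the right-hand side of \eqref{gap} is
at most $100\Lambda^{1421}B\sqrt{L/n}$. The theorem follows since $\Lambda\geq2$.
\end{proof}

\section{Slabs and mixing}\label{sec:mix}

In this section we prove Lemma~\ref{stab}. We start a trajectory where $u$ is nearly
maximal, and measure its distance from the maximum on a logarithmic scale. Hypothesis
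\eqref{hyp} limits how quickly this distance can grow. If the range of $u$ is too wide,
then a trajectory started at the top and one started at the bottom stay apart for $\tau$
steps, which contradicts (M).

The next lemma bounds the growth. The binomial coefficient appears as the number of ways
to match times with blocks of levels while preserving the order.

\begin{lem}\label{climb}
Let $w$ be a probability distribution on $\{0,1,2,\dots\}$, and let $x_0,x_1,\dots$ be a
random sequence. For $j\geq1$ let $\alpha_j\leq\beta_j$ be nonnegative integers determined
by $x_j$, and let $Z_j=(\beta_{j+1}-\alpha_j)_+$. Suppose that for all $j\geq1$ and all
integers $i,z\geq0$,
\begin{equation}\label{jump}
\Pr(\alpha_j=i,\ Z_j=z\mid x_0,\dots,x_{j-1})\leq8Cw_i2^{-z}.
\end{equation}
Then for every $H>0$,
$$\Pr\Big(\max_{1\leq j\leq\tau+1}\beta_j\geq\beta_1+H\Big)\leq2^{-H/4}\Lambda^{350}.$$
\end{lem}

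\begin{proof}
{\em Blocks.} For $l=1,\dots,112C-1$ mark the least $i$ with
$w_0+\dots+w_i\geq l/(112C)$. Each marked integer forms a block by itself. Each maximal
interval of unmarked integers forms a {\em light} block, and has weight at most
$1/(112C)$. There are at most $112C$ blocks of each kind. For a block $D$ let
$\Gamma_D=\sqrt{28Cw(D)}$. Light blocks have $\Gamma_D\leq1/2$.

Fix a finite set ${\cal J}$ of times and a block $D_j$ for each $j\in{\cal J}$. Let
$F_j=\one\{\alpha_j\in D_j\}2^{Z_j/4}$. By \eqref{jump},
$$\E[F_j^2\mid x_0,\dots,x_{j-1}]\leq8Cw(D_j)\sum_{z\geq0}2^{-z/2}\leq\Gamma_{D_j}^2 .$$
Since $F_j$ is determined by $x_j$ and $x_{j+1}$, these bounds multiply over times of the
same parity. The Cauchy--Schwarz inequality, applied to the odd and the even times, gives
$\E\prod_jF_j\leq\prod_j\Gamma_{D_j}$. Hence
\begin{equation}\label{pat}
\Pr\Big(\alpha_j\in D_j\mbox{ for all }j\in{\cal J},\ \ \sum_{j\in{\cal J}}Z_j\geq H\Big)
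\leq2^{-H/4}\prod_{j\in{\cal J}}\Gamma_{D_j}.
\end{equation}

{\em Patterns.} Give every block an {\em exit slot}, and every light block also an
{\em approach slot}. Order the slots by their blocks, putting the approach slot of a block
before its exit slot. There are at most $336C$ slots. A {\em pattern} selects some slots
and assigns to them disjoint nonempty intervals of $\{1,\dots,\tau\}$, in increasing order,
such that each selected exit slot gets a single time. A pattern thus specifies a set
${\cal J}$ and blocks $D_j$. We say that it {\em occurs} if the event in \eqref{pat} holds.

Suppose that $\beta_T\geq\beta_1+H$, where $2\leq T\leq\tau+1$. We show that some pattern
occurs. Let $t_0=0$. As long as $t_{k-1}<T-1$, let $D^k$ be the lowest block visited by
$\alpha_j$ for $t_{k-1}<j\leq T-1$, and let $t_k$ be the last time in this range at which
it is visited. The blocks $D^1,D^2,\dots$ strictly increase, and the last $t_k$ is $T-1$.

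Let $t'_k$ be the first time $j>t_{k-1}$ with $\alpha_j\geq\alpha_{t_k}$, so that
$t'_k\leq t_k$. For $t_{k-1}<j<t_k'$ we have $\alpha_j<\alpha_{t_k}$, and hence
$\alpha_j\in D^k$ by the choice of $D^k$. If there are such times $j$, then $D^k$ has more
than one element and so is light. In that case assign these times to its approach slot.
Assign $t_k$ to the exit slot of $D^k$. From
$\beta_{j+1}\leq\alpha_j+Z_j\leq\beta_j+Z_j$ we obtain
$$
\beta_{t_k+1}\leq\alpha_{t_k}+Z_{t_k}\leq\beta_{t'_k}+Z_{t_k}
\leq\beta_{t_{k-1}+1}+\sum_{t_{k-1}<j<t'_k}Z_j+Z_{t_k}.
$$
Summing over $k$ shows that the $Z_j$ at the assigned times add up to at least
$\beta_T-\beta_1\geq H$, as required.

{\em Counting.} The selected slots and the first times of their intervals can be chosen in
at most
$$\sum_K\binom{336C}K\binom\tau K=\binom{336C+\tau}\tau\leq\Lambda^{336}$$
ways, by \eqref{bern}. Fix such a choice and sum $\prod_j\Gamma_{D_j}$ over the lengths of
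the intervals. Each approach slot contributes a factor of at most $\sum_{l\geq1}2^{-l}=1$.
The exit slots belong to at most $\tau$ distinct blocks, and the $k$-th heaviest of these
has weight at most $1/k$. So together they contribute at most
$\prod_{k\leq\tau}(1+28C/k)^{1/2}\leq\Lambda^{14}$. Summing \eqref{pat} over all patterns
proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{stab}]
The hypotheses are invariant under $(\Delta,u,c)\mapsto(-\Delta,-u,-c)$. We refer to this
as symmetry.

First we remove $c$. Choose $t$ with $\mu(\Delta>t)\leq1/C\leq\mu(\Delta\geq t)$. Some convex
combination $\chi$ of $\one\{\Delta>t\}$ and $\one\{\Delta\geq t\}$ has $\E_\mu\chi=1/C$.
By \eqref{cov}, for every $x$,
$$Pu(x)\leq t+C\,\E_\mu(\Delta-t)_+=C\,\E_\mu[\chi\Delta].$$
Thus $\E_\mu[\chi(Pu-\Delta)]\leq0$, and \eqref{hyp} gives $c\geq-C\eta_0$. By symmetry
$|c|\leq C\eta_0$. With $\eta=2C\eta_0$ we therefore have
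\begin{equation}\label{hyp2}
\big|\E_\mu[\one\{\Delta\in J\}(Pu-\Delta)]\big|\leq\eta\qquad\mbox{for all intervals }J.
\end{equation}

Let $M^+=\max_xPu(x)$ and $M^-=\min_xPu(x)$. Taking $J=(M^+,\infty)$ and
$J=(-\infty,M^-)$ in \eqref{hyp2} gives
\begin{equation}\label{tails}
\E_\mu(\Delta-M^+)_+\leq\eta,\qquad\E_\mu(M^--\Delta)_+\leq\eta.
\end{equation}
Let $y=(M^+-u)_+=M^+-u+(u-M^+)_+$. By \eqref{cov} and \eqref{tails},
\begin{equation}\label{py}
Py\leq M^+-Pu+C\eta.
\end{equation}

For a real number $t$ let ${\rm lev}(t)$ be the least integer $i\geq0$ with
$t\leq2^iC\eta$. The set $X_i=\{x\,;\,{\rm lev}(M^+-\Delta(x))=i\}$ has the form
$\{\Delta\in J\}$. Let $w_i=(2\mu(X_i)+2^{-i})/4$. These numbers add up to $1$. By
\eqref{py} and \eqref{hyp2},
\begin{equation}\label{shell}
\E_\mu[\one_{X_i}Py]\leq2^iC\eta\,\mu(X_i)+\eta+C\eta\,\mu(X_i)\leq4w_i\,2^iC\eta.
\end{equation}

Start at a pair $x_0$ with $Pu(x_0)=M^+$. For $j\geq1$ draw $s_j\sim P(\cdot|x_{j-1})$ and
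let $x_j=(s_j,\pi^+(s_j))$, where $\pi^+(s)$ is a fixed maximizer of $\Delta(s,\cdot)$. Put
$$\alpha_j={\rm lev}(M^+-\Delta(x_j)),\qquad\beta_j={\rm lev}(y(s_j)).$$
We have $\alpha_j\leq\beta_j$ because $\Delta(x_j)\geq u(s_j)$. Let us check \eqref{jump}.
By (C), the conditional law of $x_j$ given the past is at most $C\mu$. For $z=0$ the
probability in \eqref{jump} is therefore at most $C\mu(X_i)\leq2Cw_i$. For $z\geq1$ the
event implies $x_j\in X_i$ and $y(s_{j+1})>2^{i+z-1}C\eta$. By Markov's inequality and
\eqref{shell}, its probability is at most $8Cw_i2^{-z}$.

By \eqref{py} we have $\E\,y(s_1)\leq C\eta$, so $\Pr(\beta_1>4)\leq1/16$. Apply
Lemma~\ref{climb} with $H=12+1400\log_2\Lambda$, for which its bound equals $1/8$. We find
that, with probability at least $13/16$,
\begin{equation}\label{stay}
u(s_j)\geq M^+-R\quad\mbox{for all }1\leq j\leq\tau+1,\qquad\mbox{where }
R=2^{16}\Lambda^{1400}C\eta.
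\end{equation}
Let $\pi^-(s)$ minimize $\Delta(s,\cdot)$. By symmetry there is a distribution of $s_1$ from
which the trajectory of $\pi^-$ has $u(s_j)\leq M^-+R$ for all $1\leq j\leq\tau+1$, again
with probability at least $13/16$.

Suppose that $M^+-M^->2R$. Let $S^+=\{s\,;\,u(s)\geq(M^++M^-)/2\}$, and let $\pi$ be the
deterministic policy which follows $\pi^+$ on $S^+$ and $\pi^-$ elsewhere. The trajectories
in \eqref{stay} remain in $S^+$, so they have the same probabilities under $\pi$ as under
$\pi^+$. Likewise the trajectories of the second kind remain outside $S^+$. Thus, under the
single policy $\pi$, the probability of being in $S^+$ after $\tau$ steps is at least $13/16$
from one initial distribution and at most $3/16$ from another. This contradicts (M). Hence
$M^+-M^-\leq2R$.

Finally, by \eqref{cov} and \eqref{tails}, the sum in the statement of the lemma is at most
$$M^+-M^-+2C\eta\leq2^{19}C^2\Lambda^{1400}\eta_0\leq\Lambda^{1421}\eta_0.$$
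\end{proof}

\section{Lower bound examples}\label{sec:low}

In this section we show that Theorem~\ref{gain} is tight up to a constant factor, and that
Theorem~\ref{policy} is tight up to the value of $c_0$. The examples have two actions,
$A=\{-1,1\}$. The algorithm may be randomized and may know $\mu$ and $r$. The factor $\ln N$
comes from the following standard second moment bound (see~\cite{IS03}).

\begin{lem}\label{chi}
Let $P_1,\dots,P_d$ have densities $1+\xi_1,\dots,1+\xi_d$ with respect to $P_0$. Suppose
that under $P_0$ the $\xi_j$ are orthogonal and $n\,\E\xi_j^2\leq\ln(1+2d)/32$. Then the
total variation distance between $P_0^{n}$ and $\frac1d\sum_jP_j^{n}$ is at most $1/8$.
\end{lem}

\begin{proof}
The $\chi^2$-divergence of the mixture from $P_0^n$ is
$$
\frac1{d^2}\sum_{j,l}(1+\E\xi_j\xi_l)^n-1\leq\frac{(1+2d)^{1/32}-1}d\leq\frac1{16}.
$$
The total variation distance is at most half of its square root.
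\end{proof}

\begin{thm}\label{lowgain}
Let $C\geq4$, $B\geq2$, $N\geq2$, and $0<\eps\leq1/16$. If $n\leq CB\ln N/(8192\,\eps^2)$,
then for every estimate $\hat\rho$ there is an instance satisfying {\rm (R)}, {\rm (C)}, and
{\rm (M)} with $\tau=2B$, on which $|\hat\rho-\rho^*|>\eps$ with probability at least $7/16$.
\end{thm}

\begin{proof}
Let $d=N-1$, $p=1/B$, and $\theta=8\eps$. There is a state $o$ with reward $0$, and there are
states $z\in\{-1,1\}^d$ with reward $1$. From $o$ we move to a uniform point of the cube with
probability $p$, and otherwise stay. In MDP number $j\in\{1,\dots,d\}$, from $(z,a)$ we move
to $o$ with probability $p(1-\theta az_j)$, and otherwise to a uniform point of the cube. MDP
number $0$ has $\theta$ replaced by $0$. Under $\mu$ the action is uniform, and the state is
uniform on the cube with probability $2/C$ and is $o$ otherwise.

Condition (C) is immediate. Every transition gives $o$ probability at least $p/2$, so (M)
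holds with $\tau=2B$. Substitution shows that \eqref{bell} is solved by
$$
\rho^*=\frac1{2-\theta},\qquad Q^*(o,a)=0,\qquad Q^*(z,a)=\rho^*\big(B-\theta(1-az_j)\big),
$$
with $\theta$ replaced by $0$ in MDP $0$. These $N$ functions have values in $[0,B]$, and
they form $\F$. The optimal gain is $1/2$ in MDP $0$, and it exceeds $1/2+2\eps$ in the others.

A sample point from MDP $j$ has density $1+\theta az_j\xi$ with respect to one from MDP $0$.
Here $\xi=0$ if $s=o$, and otherwise $\xi$ is $-1$ or $p/(1-p)$ according as $s'=o$ or not.
The functions $\theta az_j\xi$ are orthogonal, with second moment
$\theta^2\frac2C\frac p{1-p}\leq4\theta^2/(CB)$. So Lemma~\ref{chi} applies. Every test between
MDP $0$ and a uniformly chosen other MDP then has average error at least $7/16$. An estimate
gives such a test by comparison with $1/2+\eps$.
\end{proof}

Next we show that a power of $\Lambda$ is unavoidable if we want a policy.

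\begin{thm}\label{lowpol}
Let $C,\tau\geq48$, $N\geq2$, and $0<\eps\leq1/180$. If
$$n\leq\frac{\Lambda^{1/48}\ln N}{14400\,\eps^2},$$
then for every algorithm there is an instance satisfying {\rm (R)} with $B=2$, {\rm (C)}, and
{\rm (M)}, on which its output $\hat\pi$ has $\rho^*-\rho^{\hat\pi}>\eps$ with probability at
least $1/5$. All these instances have $\rho^*=1/2$.
\end{thm}

We record the consequences before giving the construction. Together with
Theorem~\ref{policy} and Remark~\ref{span}, the theorem yields the following.

\begin{cor}
For $C,\tau,N,\eps$ as in Theorem~\ref{lowpol}, let $n^*$ be the least sample size with which
some algorithm finds an $\eps$-optimal policy with probability $9/10$ on all instances
satisfying {\rm (R)}, {\rm (C)}, and {\rm (M)}. Then, for an absolute constant $c_1$,
$$
\frac1{14400}\binom{C+\tau}\tau^{1/48}\frac{\ln N}{\eps^2}\ \leq\ n^*\ \leq\
\binom{C+\tau}\tau^{c_1}\frac{\ln N}{\eps^2}.
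$$
If {\rm (M)} is dropped, then no finite sample size suffices, even for $C=48$ and $B=N=2$.
\end{cor}

The example consists of two ladders leading to a hub, where the only important decision is
made. A real trajectory climbs to the hub in about $\tau/8$ steps and stays there. Most sample
points, however, start at decoy states, which look the same but tend to fall. In the sample the
ladders therefore appear almost impossible to climb. The correct action at the hub then shows
only as a tiny difference between the rewards at the two bottoms.

\begin{proof}[Proof of Theorem~\ref{lowpol}]
{\em Parameters.} Let $m_0=\min\{C,\tau\}$ and $m_1=\max\{C,\tau\}$. Put
$$
K=\Big\lfloor\frac{m_0}{48}\Big\rfloor,\quad q=\frac{4(2K+1)}C\leq\frac14,\quad
p=\frac{8K}\tau\leq\frac16,\quad\omega=15\eps\leq\frac1{12},\quad
d=\Big\lfloor\frac N2\Big\rfloor,
$$
$$
\kappa=\frac{2qp}{1-2q(1-p)},\qquad\theta=2qp\,\omega\kappa^{K-1}\leq\omega\kappa^K .
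$$
We have $\kappa\leq4qp\leq384K^2/(C\tau)\leq m_0/(6m_1)$. Also $K\geq m_0/96$ and
$\Lambda\leq(2em_1/m_0)^{m_0}\leq(6m_1/m_0)^{m_0}$. Therefore
\begin{equation}\label{theta}
\theta\leq\omega/6\qquad\mbox{and}\qquad\theta^2\leq\omega^2\Lambda^{-1/48}.
\end{equation}

{\em States.} There are $2K+1$ {\em positions}: the hub, and the rungs $(e,i)$ with
$e\in\{-1,1\}$ and $0\leq i<K$. We write $(e,K)=\hub$ for both values of $e$. A state is a
tuple $(v,\ell,b,z)$ consisting of a position $v$, a label $\ell\in\{1,\dots,m\}$, a bit
$b\in\{0,1\}$, and a context $z\in\{-1,1\}^d$. Here $m$ is a large multiple of $C$. The reward
is $b$, and $\mu$ is uniform on $X$.

An instance is specified by a sign $\sigma$, an index $j\in\{1,\dots,d\}$, and a set $U$ of
$qm$ labels. A state is {\em live} if its label is in $U$, and is a {\em decoy} otherwise. In
every transition the next label is uniform on $U$ and the next context is uniform,
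independently of each other and of everything else. Hence
$P(s'|x)\leq1/(qm2^d)=C\mu(s',a')$, which is (C). It remains to specify the law of the next
position $v'$ and the next bit $b'$.

{\em The visible kernel.} To {\em climb} from a rung $(e,i)$ means to move to $(e,i+1)$ with
probability $p$ and otherwise to stay. To climb from the hub means to stay. To {\em fall} means
to move from a rung $(e,i)$ to $(e,0)$, or from the hub to $(a,0)$, where $a$ is the action. A
bit has {\em bias} $\beta$ if it equals $1$ with probability $1/2+\beta$.

Under the visible kernel $\bar P$ we climb with probability $2q$ and fall otherwise.
Independently, $b'$ has bias
$$
\bar\beta(v,z,a)=-\theta\,\one\{v\in\{(-1,0),(1,0)\}\}+\theta az_j\,\one\{v=(\sigma,0)\}.
$$
Define $h(v)$ by the second column of the following table, and let
$W(v,z,a)=\bar\beta(v,z,a)+\E_{\bar P}\,h(v')$.
\begin{center}
\begin{tabular}{c|c|c|}
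$v$ & $h(v)$ & $W(v,z,a)$\\
\hline
$\hub$ & $0$ & $-(1-2q)\,\omega\,\one\{a\neq\sigma\}$\\
$(\sigma,i)$, $1\leq i<K$ & $0$ & $0$\\
$(\sigma,0)$ & $0$ & $\theta(az_j-1)$\\
$(-\sigma,i)$, $1\leq i<K$ & $-\omega+\omega\kappa^{K-i}$ & $-\omega+\omega\kappa^{K-i}$\\
$(-\sigma,0)$ & $-\omega$ & $-\omega$\\
\hline
\end{tabular}
\end{center}
The value of $W$ in the fourth row follows from $2q(p/\kappa+1-p)=1$, and in the fifth row from
the definition of $\theta$. We see that $\max_aW(v,z,a)=h(v)$, and that $h$, $W$, and
$\bar\beta$ take values in $[-\omega,0]$.

{\em The true kernel.} Live states use the kernel $P^\circ$, which always climbs and,
independently, gives $b'$ the bias
$$\beta^\circ(v,z,a)=W(v,z,a)-\E_{\rm climb}\,h(v')\in[-\omega,\omega].$$
Decoys use $(\bar P-qP^\circ)/(1-q)$. This is a probability kernel because
$q(1/2+\omega)\leq2q(1/2-\omega)$. The expectation of $b'+h(v')$ equals $1/2+W$ under both
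$\bar P$ and $P^\circ$, and hence also under the decoy kernel. So \eqref{bell} is solved by
$$\rho^*=1/2,\qquad Q^*(s,a)=1+b+W(v,z,a),\qquad V^*(s)=1+b+h(v).$$
The function $Q^*$ has values in $[0,2]$ and does not depend on $U$. The $2d\leq N$ choices of
$(\sigma,j)$ give the class $\F$, and (R) holds.

{\em Mixing and loss.} Let $\nu$ be the uniform distribution on the live hub states. From a live
hub state we move to a live hub state, and the law of that state is at least
$(1-2\omega)\nu\geq\frac56\nu$. Under any policy and from any start, all states from time $1$ on
are live. The further time needed to reach the hub has mean at most $K/p=\tau/8$. By Markov's
inequality it exceeds $\tau-2$ with probability at most $1/6$. So the law of the state at time
$\tau$ is at least $\frac{25}{36}\nu$, which implies (M).

Let ${\rm err}(\pi)$ be the probability that $\pi$ plays $-\sigma$ at a state drawn from $\nu$.
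At the hub this action has $V^*-Q^*=(1-2q)\omega\geq\omega/2$. The hub is reached almost surely,
so \eqref{gap} gives $\rho^*-\rho^\pi\geq\frac5{12}\,\omega\,{\rm err}(\pi)$. In particular,
\begin{equation}\label{errloss}
{\rm err}(\pi)>1/6\quad\mbox{implies}\quad\rho^*-\rho^\pi>\eps.
\end{equation}

{\em Indistinguishability.} Choose $\sigma$, $j$, and $U$ independently and uniformly. Consider
the test which receives the sample and one extra state $\tilde s\sim\nu$, runs the algorithm on
the sample, and guesses that $\sigma$ is the action played by $\hat\pi$ at $\tilde s$. Its error
probability is $\E\,{\rm err}(\hat\pi)$.

The test sees $2n+1$ labels. They are distinct except with probability at most $(2n+1)^2/(qm)$,
which is below $1/24$ for large $m$. Given $(\sigma,j)$, the law of the observations is invariant
under permutations of $\{1,\dots,m\}$. So, conditionally on being distinct and on all other
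observed coordinates, the labels form a uniform tuple of distinct elements. Replacing the labels
by such a tuple, drawn independently of everything else, thus changes the error probability by at
most $1/24$. After this replacement the labels and $\tilde s$ carry no information about $\sigma$.

A state drawn from $\mu$ is live with probability exactly $q$. Hence, given $(\sigma,j)$, the
sample points without their labels are independent and follow the visible kernel $\bar P$. Let
$P_0$ be the law of such a point when the term $\theta az_j$ is deleted from $\bar\beta$. This law
depends on neither $\sigma$ nor $j$. The density of the true law with respect to $P_0$ is
$1+\xi_j$, where
$$
\xi_j=\theta az_j\,\one\{v=(\sigma,0)\}\Big(\frac{b'}{1/2-\theta}-\frac{1-b'}{1/2+\theta}\Big).
$$
For fixed $\sigma$ these functions are orthogonal, and
$$\E\xi_j^2=\frac{\theta^2}{(2K+1)(1/4-\theta^2)}\leq2\theta^2 .$$
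By \eqref{theta} and the bound on $n$ we have $2n\theta^2\leq(\ln N)/32\leq\ln(1+2d)/32$. By
Lemma~\ref{chi}, the laws of the unlabeled sample for $\sigma=1$ and $\sigma=-1$ are both within
$1/8$ of $P_0^n$, and so within $1/4$ of each other.

We conclude that $\E\,{\rm err}(\hat\pi)\geq3/8-1/24=1/3$. Since ${\rm err}(\hat\pi)\leq1$, this
gives $\Pr({\rm err}(\hat\pi)>1/6)\geq1/5$. The same bound holds for some fixed $(\sigma,j,U)$,
and \eqref{errloss} completes the proof.
\end{proof}

\begin{rem}
Under the same coverage condition, polynomially many samples suffice if the rewards are
discounted (Theorem~\ref{xj}), if only the gain is wanted (Theorem~\ref{gain}), or if $\F$ also
realizes the value functions of its greedy policies (Corollary~\ref{allpol}). Any one of these
changes removes the exponential cost in Theorem~\ref{lowpol}.
\end{rem}

As in the first example of~\cite{FKSX22}, the distribution $\mu$ above gives weight to states to
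which no trajectory returns. The example therefore does not cover data collected along one run.

\begin{que}
Suppose that the sample is a single stationary trajectory of a fixed policy, whose state-action
distribution satisfies {\rm (C)}. Under {\rm (R)} and {\rm (M)}, can an $\eps$-optimal policy be
found from a trajectory of length polynomial in $C$, $\tau$, $\log N$, and $1/\eps$?
\end{que}

\end{document}
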